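# Multi-View Robust Principal Component Analysis up to the Erasure Limit for Isotropic Failures of Large Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-view robust principal component analysis, low-rank data is measured by sensors that occasionally fail. If the subspace and the failures were known, a data point could be repaired precisely when its working sensors determine its latent factors. We show that this *erasure limit* can be reached in polynomial time, up to an arbitrarily small fraction of the variables, when neither is known. No incoherence is required. We assume Gaussian latent factors, independent failures that add isotropic noise of unknown magnitudes, and polynomially many data points. Each sensor must measure at least order $B^2$ variables, where $2^B$ bounds the sample size, the conditioning, and the dynamic range. For random subspaces of $\mathbb R^m$, many sensors of polylogarithmic size, and any failure probability $p<1$, the method recovers every relative rank $r/m$ below $1-p$. This is optimal for Gaussian errors. The standard convex program already fails between $(1-p)^2$ and $1-p$, for every regularization parameter.

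## 1 INTRODUCTION

Robust principal component analysis (RPCA) splits a data matrix $X\in\mathbb R^{m\times n}$ into a component $L^\star$ of rank $r$ and a sparse matrix $S^\star$ of gross errors. The errors may affect single entries [Candès et al., 2011, Chandrasekaran et al., 2011] or entire data points [Xu et al., 2010]. Nussbaum and Giesen [2021] unified these cases in a *generalized multi-view model*. There, the $m$ variables are divided among $d$ sensors of sizes $m_1,\dots,m_d$, and a failure corrupts all variables of one sensor in one data point. They analyzed the convex problem

$$\min_{L,S}\ \|L\|_*+\gamma\sum_{i,j}\|s_{ij}\|_2\quad\text{subject to}\quad X=L+S,\tag{1}$$

where $s_{ij}\in\mathbb R^{m_i}$ is the part of the $j$-th column of $S$ that belongs to sensor $i$. Their recovery condition requires an incoherent $L^\star$ and allows each sensor fewer than $\sqrt{m/r}$ failures in total. It becomes stricter as the sensors grow.

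This leaves open how many sensor failures can really be corrected. There is a natural ceiling. Even if the subspace is known and all failures are flagged, the working sensors of a data point must determine its $r$ latent factors. For generic sensors that fail with probability $p$, this erasure limit is $r/m=1-p$.

In this work, we show that large sensors make the erasure limit attainable without knowing the subspace or the failures. Theorem 1 covers every subspace for which the working sensors still determine the latent factors after $\varepsilon m$ more variables are discarded. Condition numbers enter only through their logarithm. As in the random model of Nussbaum and Giesen, the factors are Gaussian, the failures are independent, and the errors are isotropic within a sensor. We also need a long data stream, $n\ge\operatorname{poly}(m)$, and a minimum sensor size. For polynomially conditioned instances and fixed $\varepsilon$, this size is $O(\log^2 n)$.

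The main difficulty is that the subspace and the failures must be learned together. Errors and principal components can differ by exponentially large factors, so sample moments need not resolve the subspace well enough to expose the failures. Moreover, when there are many sensors, typically no data point is free of failures.

We briefly discuss related work. Entrywise convex RPCA tolerates any constant rate of random-sign errors, but the guarantees of Ganesh et al. [2010] and Chen et al. [2013] require incoherence and lose logarithmic factors in the rank. For $d=1$, Hardt and Moitra [2013] find the subspace without incoherence, provided that the data is in general position and more than an $r/m$ fraction of it is entirely clean.

With a *known* subspace, our problem becomes block-sparse recovery. For Gaussian designs and long blocks, Donoho et al. [2013] showed that message passing approaches the ideal threshold and that the group norm does not. Zhang and Rao [2013] observed near-ideal behavior experimentally for sparse Bayesian learning. Chandrasekaran et al. [2025] treat arbitrary known designs with random supports, at a polynomial loss in the sparsity.

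The closest work algorithmically is that of Wipf [2012], who proposed an entrywise version of the Gaussian likelihood that we use. He stated that its global minimizers solve rank-plus-sparsity minimization whenever the rank and the largest number of errors in a column sum to less than $m$. His algorithm, however, is only guaranteed not to increase the objective. We give a different dynamic with a global guarantee. Its analysis borrows the log-determinant potential from online metric learning [Davis et al., 2007] and the principle that randomized, stable updates cannot overfit from adaptive data analysis [Dwork et al., 2015].

## 2 EXACT RECOVERY

**Model and redundancy.** The columns of $X=L^\star+S^\star$ are independent copies of

$$x=Uz+s,\qquad z\sim N(0,I_r),\qquad s_i=\sigma_i g_i\in\mathbb R^{m_i}.$$

The loading matrix $U\in\mathbb R^{m\times r}$ is arbitrary, with spectral norm $\|U\|\le1$. The entries of $g$ are independent uniform signs or independent standard Gaussians. The vectors $z$, $\sigma$, and $g$ are independent.

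Fix $\varepsilon\in(0,1/2]$ and $\beta=2^{-B}$. Sensor $i$ *fails* if $\sigma_i\neq0$. The sensors fail independently, each with its own probability of at most $1-\varepsilon$. Apart from this, the joint law of the magnitudes $\sigma_i\in\{0\}\cup[\beta,1]$ is arbitrary. Neither this law, nor $U$, nor $r$ is known.

Let $C\subseteq[m]$ be the set of variables of the working sensors. Subscripts select rows, and double subscripts select submatrices. We call $C$ *$k$-redundant* if

$$\|U_{C\setminus J}\,z\|\ge\beta\|z\|\quad\text{for all } z\in\mathbb R^r\text{ and all } J \text{ with } |J|\le k .$$

Since $\beta$ is exponentially small in $B$, this is essentially a rank condition. It permits subspaces whose coherence is close to one.

As in Nussbaum and Giesen [2021], $\operatorname{gsupp}(S)$ is the set of non-zero groups of $S$, and $\mathcal Q(S)$ is the space of matrices supported on these groups. The tangent space to the low-rank variety at $L$ is $\mathcal T(L)$. We count arithmetic operations on real numbers, and we allow Gaussian sampling and singular value decompositions at polynomial cost.

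**Theorem 1.** *There are an absolute constant $c_0$ and a randomized algorithm with the following property. In the model above, suppose that*

$$m_{\min}:=\min_i m_i\ \ge\ \varepsilon^{-c_0}B^2\qquad\text{and}\qquad m^{c_0}\le n\le 2^B .$$

*Let $\pi$ be the probability that $C$ is not $\varepsilon m$-redundant. Given $X$, the partition into sensors, $\varepsilon$, $B$, and $\zeta\in(0,1)$, the algorithm runs in time $\operatorname{poly}(n,\log(1/\zeta))$. With probability at least $1-n\pi-1/n$, it returns $r$, the set $\operatorname{gsupp}(S^\star)$, and a matrix $L$ with $\|L-L^\star\|_F\le\zeta$. On the same event, $\mathcal T(L^\star)\cap\mathcal Q(S^\star)=\{0\}$.*

For Gaussian errors, redundancy is necessary up to the margins $\varepsilon$ and $\beta$. Indeed, suppose that $U$ is injective and $U_C$ is not. Given $x$, $U$, and $\sigma$, the vector $Uz$ is then Gaussian with non-zero covariance, so no estimator recovers it with positive probability.

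We now develop the algorithm. Theorem 1 and Lemmas 1–4 are proved in the supplementary material. All lemmas assume the size conditions of Theorem 1. With a large absolute constant $c_1$, set

$$\kappa=10^{-5}\varepsilon^3,\quad M=32/\kappa,\quad \tau=\beta^{50},\quad t=\frac{\kappa^2}{c_1B},\quad R=\lceil c_1^2B^2/\kappa^6\rceil .$$

**A likelihood that points to the truth.** We model a data point as $N(0,\Sigma)$ with $\Sigma=\Lambda+W$. The matrix $\Lambda\succ0$ is shared by all data points, whereas $W=\operatorname{diag}(w_iI_{m_i})$ is private to each. With $K=\Sigma^{-1}$, the gradient of $\ln\det\Sigma+x^\top Kx$ is $K-Kxx^\top K$. This objective is not convex. However, if $x$ has covariance $\Sigma^\circ$, then the expected gradient satisfies

$$\operatorname{tr}\big[(K-K\Sigma^\circ K)(\Sigma-\Sigma^\circ)\big]=\|I-A\|_F^2,\qquad A=\Sigma^{-1/2}\Sigma^\circ\Sigma^{-1/2}.\tag{2}$$

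Hence a dynamic with small regret against $\Sigma^\circ$ should make $A$ close to $I$. We use such closeness through a consequence of the Courant–Fischer theorem:

$$h^\top\Sigma^\circ h\le\tfrac12h^\top\Sigma h\ \text{ on a subspace of dimension } k\quad\Longrightarrow\quad k\le4\|I-A\|_F^2.\tag{3}$$

**Fitting one data point.** The matrix $W$ must be fitted from a single sample, and overfitting could hide a failed sensor. We prevent this with random steps and a small bias towards large variances.

The procedure $\mathrm{Fit}(\Lambda,x)$ starts from $w_i=1$ and runs for $R$ rounds. In each round it computes

$$\ell_i=\frac{w_i\operatorname{tr}K_{ii}}{m_i},\qquad q_i=\frac{w_i\|(Kx)_i\|^2}{m_i},\qquad \mu_i=\frac{\ell_i-\min\{q_i,M\}-\kappa}{4M}.$$

It then draws independent signs $\xi_i\in\{\pm1\}$ with means $\mu_i$ and replaces $w_i$ by $w_i/(1+t\xi_i)$. It returns the average $G$ of $K-Kxx^\top K$ over the rounds. If $x^\top Kx>4Mm$ in some round, it returns $G=0$ instead.

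**Lemma 1.** *Let $x=(\Lambda^\circ)^{1/2}z'+(W^\circ)^{1/2}g'$, where $\Lambda^\circ\preceq M\Lambda$ and $W^\circ=\operatorname{diag}(v_iI_{m_i})$ with $\tau\le v_i\le2$. Here, $z'$ is standard Gaussian, and $g'$ is independent of $z'$ with independent, centered, unit-variance, $O(1)$-subgaussian entries. Put $\Sigma^\circ=\Lambda^\circ+W^\circ$.*

*(a) With probability at least $1-\beta^4$, all rounds satisfy $x^\top Kx\le4Mm$ and $w_i\ge v_i/M$ for all $i$, and some round satisfies*
$$\|I-A\|_F^2\le\operatorname{tr}[G(\Lambda-\Lambda^\circ)]+4\kappa m .$$

*(b) If $u=(\Lambda^\circ)^{1/2}e$ for a unit vector $e$, then $\mathbb E\,u^\top Gu\le3$.*

**Learning the shared matrix.** Part (b) shows that the private variances cannot hide even a single principal direction. Therefore, we can shrink $\Lambda$ without losing any part of the subspace.

**Lemma 2.** *Let $\kappa'\in\{\kappa,\kappa/m\}$, $M'=32/\kappa'$, and $\tau I\preceq\Lambda^\circ\preceq2I$. Suppose that for every $\Lambda\succeq\Lambda^\circ/M'$, an oracle returns independent copies of a random symmetric matrix $G(\Lambda)$ such that*

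$$\|\Lambda^{1/2}G(\Lambda)\Lambda^{1/2}\|_F\le5M'm\qquad\text{and}\qquad \mathbb E\,u^\top G(\Lambda)u\le3$$

*for all $u$ as in Lemma 1(b). Then $\operatorname{poly}(m)$ calls yield a matrix $\bar\Lambda$ for which the following holds with probability at least $1-\beta^4$. We have $\bar\Lambda\succeq\beta\Lambda^\circ$, and there is a matrix $\Lambda$ with*

$$\Lambda\succeq\beta\bar\Lambda,\qquad\Lambda\succeq\Lambda^\circ/M',\qquad \operatorname{tr}[\mathbb E\,G(\Lambda)(\Lambda-\Lambda^\circ)]\le4\kappa'm .$$

**From variances to erasures.** Define the space of parity checks on $C$ as

$$\mathcal H(C)=\{h\in\mathbb R^m:\operatorname{supp}h\subseteq C,\ U^\top h=0\}.$$

The *excess* $\operatorname{exc}(\Lambda,C)$ is the number of eigenvalues above $\beta^{20}$ of the quadratic form $\Lambda$ restricted to $\mathcal H(C)$. It counts the spurious directions of $\Lambda$ that are visible on $C$.

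The procedure $\mathrm{Detect}(\Lambda,x)$ adds noise $N(0,\beta^{-10}\Lambda+\tau I)$ to $x$ and runs $\mathrm{Fit}(\beta^{-10}\Lambda,\cdot)$ on the result. It *trusts* sensor $i$ if $w_i\le\beta^4$ in some round, and it returns the variables of the trusted sensors.

**Lemma 3.** *Let $\Lambda\succeq\beta UU^\top$ be positive definite, and let $x$ be a data point. There is a random union of sensors $\hat C\subseteq C$ such that $(C,\hat C)$ is independent of $z$ and the following holds with probability at least $1-2\beta^4$. The output of $\mathrm{Detect}(\Lambda,x)$ is $\hat C$, and if $C$ is $k$-redundant for an integer $k$, then*

$$\min\{|C\setminus\hat C|,\,k\}\le\operatorname{exc}(\Lambda,C)+16\kappa m .$$

Thus, failures can be turned into erasures that are independent of the signal. The next lemma combines the information from different erasure patterns.

**Lemma 4.** *Let $\hat C\subseteq C$ be a random union of sensors, $y\in\mathbb R^m$, and $\rho>0$. Suppose that with probability at least $1-\varepsilon^2/100$,*

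$$C\text{ is }\varepsilon m\text{-redundant},\qquad|C\setminus\hat C|\le\varepsilon m/3,\qquad\operatorname{dist}(y_{\hat C},\operatorname{col}U_{\hat C})\le\rho .$$

*Let $F$ be a union of sensors, each of which lies in $\hat C$ with probability at least $\varepsilon/4$. Then $\operatorname{dist}(y_F,\operatorname{col}U_F)\le\rho/\beta^2$.*

**The algorithm.** Split the data points into two halves. Steps 1 and 2 draw fresh points from the first half.

1. Apply Lemma 2 with $\kappa'=\kappa$. The oracle adds noise $N(0,2\tau I)$ to a fresh point and calls $\mathrm{Fit}(\Lambda,\cdot)$. The result $\Lambda_1$ covers the subspace but may have some excess.
2. Apply Lemma 2 with $\kappa'=\kappa/m$ to obtain $\Lambda_2$. For a fresh point $x$, the oracle computes $\hat C=\mathrm{Detect}(\Lambda_1,x)$ and $\tilde x=x+N(0,\tau I)$. Let $K$ be $(\Lambda_{\hat C\hat C})^{-1}$, padded with zeros. The oracle returns $K-K\tilde x\tilde x^\top K$, or $0$ if $\tilde x^\top K\tilde x>4M'm$. Afterwards, let $F$ be the union of the sensors that $\mathrm{Detect}(\Lambda_1,\cdot)$ trusts on at least an $\varepsilon/2$ fraction of $m^2$ fresh points.
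3. For each point $x$ of the second half, compute $\hat C=\mathrm{Detect}((\Lambda_2)_{FF},x_F)$ and $\hat u=(\Lambda_2)_{F\hat C}((\Lambda_2)_{\hat C\hat C})^{-1}x_{\hat C}$.
4. For each variable $a$, minimize $\sum_j|X_{aj}-\langle c,\hat u_j\rangle|$ over $\|c\|_\infty\le1/\beta$, up to an additive error $\beta^{18}$. The sum ranges over the second half. Estimate $L^\star_{aj}$ by $\langle c,\hat u_j\rangle$.
5. Repeat Steps 1–4 with the halves exchanged. Find $r$ and $\operatorname{gsupp}(S^\star)$ by thresholding singular values and group residuals at $\beta/2$. Then refine the estimate by Gauss–Newton steps on the uncorrupted entries.

**Random decompositions.** In the random model of Nussbaum and Giesen [2021], $L^\star=UV^\top/\sqrt{mn}$ with standard Gaussian matrices $U$ and $V$. Each group is corrupted independently with probability $p$, and the errors are uniform signs. We take $d$ sensors of equal size $\eta$. In this paragraph, $U$ denotes the unnormalized Gaussian matrix.

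**Corollary 1.** *For every $\delta\in(0,1)$ there is a constant $c$ such that the following holds whenever $\eta\ge c\log^2n$, $d\ge c\log n$, and $n\ge m^{c_0}$.*

*(a) If $r\le(1-p-\delta)m$, then the algorithm of Theorem 1 succeeds with probability $1-O(1/n)$, both for sign errors and for Gaussian errors.*

*(b) If $(1-p+\delta)m\le r\le m$ and the errors are Gaussian, then no estimator equals $L^\star$ with probability above $n^{-2}$.*

*Proof.* Put $\varepsilon=\delta/3$. By Hoeffding's inequality, $\big||C|-(1-p)m\big|\le\varepsilon m$ except with probability $n^{-2}$. Part (b) now follows from the remark after Theorem 1.

For part (a), let $\theta=n^{-1/\varepsilon}$. We have $\|U\|\le3\sqrt m$ except with probability $e^{-m/2}$. Suppose that $\|U_Jz\|<\theta$ for a unit vector $z$ and a set $J$ of at least $r+\varepsilon m$ rows. Then $\|U_Jz'\|<2\theta$ for a point $z'$ in a fixed net of size at most $(9\sqrt m/\theta)^r$. For fixed $z'$ and $J$, this has probability at most $(2\theta)^{|J|}$. The union bound gives

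$$2^m(18\sqrt m)^r(2\theta)^{\varepsilon m}\le(72\sqrt m/n)^m .$$

Outside these events, Theorem 1 applies to $U/\sqrt{mn}$ with $B=\lceil(2/\varepsilon)\log_2n\rceil$ and $\pi\le n^{-2}$. □

No tuning of $\gamma$ achieves the same. The barrier below matches the one for the group norm with a known Gaussian design and long blocks [Donoho et al., 2013].

**Proposition 1.** *Fix $p\in(0,1)$ and $(1-p)^2<\alpha<1-p$. In the random model with sign errors, let $d\to\infty$, $r/m\to\alpha$, and $n\ge r$, with $\eta$ arbitrary. With probability tending to one, $(L^\star,S^\star)$ does not solve Problem (1) for any $\gamma>0$.*

*Proof.* Optimality requires a matrix $Y$ that is a subgradient of both terms of the objective. Let $y$ be the first column of $Y/\gamma$. Let $C$ and $T$ be the clean and the corrupted variables of this column. The group norm forces $y_T=s_T/\sqrt\eta$ and $\|y_C\|^2\le|C|/\eta$. The nuclear norm forces $U^\top y=b/\gamma$ for a vector $b$ that depends only on $U$ and $V$.

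Let $H=U_C(U_C^\top U_C)^{-1}$, and let $\Pi$ project onto the orthogonal complement of $Hb$. Since $HU_C^\top$ is an orthogonal projection,

$$|C|\ge\eta\|y_C\|^2\ge\eta\|H(b/\gamma-U_T^\top y_T)\|^2\ge\|\Pi HU_T^\top s_T\|^2 .$$

The right-hand side does not involve $\gamma$. The Marchenko–Pastur law and the standard bounds on extreme singular values give, with high probability,

$$\|HU_T^\top\|=O(1),\qquad\|HU_T^\top\|_F^2=(1+o(1))\frac{|T|\,r}{|C|-r}.$$

The projection $\Pi$ changes the squared Frobenius norm by $O(1)$. The signs $s_T$ are independent of these matrices, so the quadratic form concentrates around its mean. Hence optimality implies $1-p\ge p\alpha/(1-p-\alpha)-o(1)$. This contradicts $\alpha>(1-p)^2$. □

For example, at $p=0.9$ the convex program fails just above relative rank $0.01$, whereas Corollary 1 allows every relative rank below $0.1$.

## 3 CONCLUSION

For Gaussian factors, large sensors, and long data streams, unflagged isotropic failures that occur independently cost essentially no more redundancy than flagged ones. This holds for an arbitrary unknown subspace and is achieved in polynomial time. The result is theoretical: the exponent $c_0$ is large, and we report no experiments. It remains open whether the same is true for sensors of constant size, for $n$ nearly linear in $m$, or for errors with an unknown covariance within each sensor.

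# SUPPLEMENTARY MATERIAL

## A CONVENTIONS

We choose $c_1$ first and then $c_0$. The size conditions give $B\le m$ and $1/\kappa\le m$. They also give three facts that we use without further comment:

- Every fixed polynomial in $m$ is at most $n/2$, and thus at most $1/\beta$.
- The ratio $m_{\min}/(M^4R)$ exceeds any prescribed absolute constant.
- Probabilities of order $\exp(-\Omega(\kappa^6m_{\min}))$ are at most $\beta^{10}$.

Let $\omega$ have independent, centered, unit-variance, $O(1)$-subgaussian entries. For fixed matrices $Q,P$ and a fixed vector $b$, Theorem 1.1 and Corollary 2.4 of Rudelson and Vershynin [2013] state that, with an absolute constant $c>0$,

$$\mathbb P\big(|\omega^\top Q\omega-\operatorname{tr}Q|>\lambda\big)\le2\exp\big(-c\min\{\lambda^2/\|Q\|_F^2,\ \lambda/\|Q\|\}\big),\tag{4}$$

$$\mathbb P\big(\|P\omega-b\|<\tfrac12\|P\|_F\big)\le2\exp\big(-c\|P\|_F^2/\|P\|^2\big).\tag{5}$$

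## B PROOF OF LEMMA 1

Write $a_i=v_i/w_i$. Since $K\preceq W^{-1}$, we have $0\le\ell_i\le1$ and $|\mu_i|\le1/2$.

**Stability.** Fix the signs of the earlier rounds, and with them $W$ and $K$. We compare the inputs $x$ and $x+\Delta$. The vector $W^{1/2}Kx$ changes by a vector of squared norm $\Delta^\top KWK\Delta\le\Delta^\top K\Delta$. The quantity $\min\{q_j,M\}$ is a $2\sqrt{M/m_j}$-Lipschitz function of the $j$-th block of that vector. Hence the means $\mu$ and $\mu'$ for the two inputs satisfy

$$\sum_j(\mu_j-\mu_j')^2\le\frac{\Delta^\top K\Delta}{4Mm_{\min}}.$$

The likelihood ratio of a sign with mean $\mu'_j$ with respect to a sign with mean $\mu_j$ has second moment $1+(\mu_j'-\mu_j)^2/(1-\mu_j^2)$. Therefore, the likelihood ratio of a whole round has conditional second moment at most

$$\exp\Big(\frac{\Delta^\top K\Delta}{3Mm_{\min}}\Big).\tag{6}$$

**No variance is underestimated.** Fix $i$, and stop the process as soon as $a_i>M$. Let $\mathcal B$ be the event that $\|g_i'\|^2\le2m_i$ and that some round before stopping has $\ell_i>\kappa/2$ and $q_i<a_i\ell_i^2/4$.

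Consider a reference experiment in which the signs are generated from the input with $g'_i$ set to zero, while $\mathcal B$ is still evaluated at the true $x$. In this experiment, the weights are independent of $g_i'$. With $P=w_iK_{ii}$,

$$q_i=a_i\|Pg_i'-b\|^2/m_i ,$$

where $(P,b)$ is independent of $g'_i$. Moreover, $\|P\|\le1$ and $\|P\|_F^2\ge m_i\ell_i^2$. By (5), the reference probability of $\mathcal B$ is at most $2R\exp(-c\kappa^2m_i/4)$.

The true input differs from the reference input by $\Delta=\sqrt{v_i}\,g_i'$. If $\|g_i'\|^2\le2m_i$, then $\Delta^\top K\Delta\le a_i\|g_i'\|^2\le2Mm_i$ before stopping. By (6), the stopped likelihood ratio then has second moment at most $\exp(Rm_i/m_{\min})$. The Cauchy–Schwarz inequality gives

$$\mathbb P(\mathcal B)^2\le2R\exp\big(Rm_i/m_{\min}-c\kappa^2m_i/4\big)=\exp(-\Omega(\kappa^2m_i)).$$

By (4), the event $\|g'_i\|^2>2m_i$ has probability $e^{-\Omega(m_i)}$.

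Outside these two events, every round with $M/4\le a_i\le M$ before stopping has $\mu_i\le-\bar\mu$, where $\bar\mu=\kappa/(8M)$. If $\ell_i\le\kappa/2$, this is immediate. Otherwise, $a_i\ge8/\kappa$ gives $q_i\ge a_i\ell_i^2/4\ge\ell_i$.

Initially $a_i\le2$, and each round multiplies $a_i$ by $1+t\xi_i\le e^{t\xi_i}$. So if $a_i$ exceeds $M$, there is a stretch of consecutive rounds with $\mu_i\le-\bar\mu$ in which $\sum\xi_i>(\ln2)/t$. From any fixed starting round, the process $\exp(\bar\mu\sum\xi_i)$, stopped once $\mu_i>-\bar\mu$, is a supermartingale, because $\cosh\bar\mu-\bar\mu\sinh\bar\mu\le1$. By the maximal inequality, such a stretch exists with probability at most

$$R\,2^{-\bar\mu/t}=R\,2^{-c_1B/256}.$$

A union bound over $i$ shows that, except with probability $\beta^5$, all rounds have $\max_ia_i\le M$. Call such weights *safe*. They satisfy $A\preceq MI$.

**Uniform concentration.** The procedure can reach at most $(R+1)^{d+1}$ weight vectors. Fix a safe one, and write $y=\Sigma^{-1/2}x=H\omega$ with $\omega=(z',g')$ and $HH^\top=A$. For a set $J$ of sensors, we have $\sum_{i\in J}m_iq_i=y^\top E_Jy$, where $0\preceq E_J\preceq I$ and $\operatorname{tr}E_J=\sum_{i\in J}m_i\ell_i$. By (4), each of the inequalities

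$$y^\top(I-A)y\le\operatorname{tr}[A(I-A)]+\kappa m,\qquad\sum_{i\in J}m_iq_i\le M\sum_{i\in J}m_i+\frac{\kappa m}{M}$$

fails with probability $\exp(-\Omega(\kappa^2m/M^4))$. Since $m\ge d\,m_{\min}$, they hold for all safe reachable weights and all $J$, except with probability $\beta^5$. Using (2) and choosing $J=\{i:q_i>M\}$, we obtain

$$\|I-A\|_F^2\le\operatorname{tr}[(K-Kxx^\top K)(\Sigma-\Sigma^\circ)]+\kappa m,\qquad\sum_im_i(q_i-M)_+\le\frac{\kappa m}{M}.\tag{7}$$

Also, $\|\omega\|^2\le4m$ except with probability $e^{-\Omega(m)}$. Then $x^\top Kx\le4Mm$ for all safe weights.

**Regret.** The potential $\Psi=\sum_im_i(a_i-\ln a_i-1)$ is non-negative and initially at most $40Bm$. One round increases it by at most $-t\sum_im_i\xi_i(1-a_i)+t^2m$. Let $\operatorname{avg}$ denote the average over the rounds. Then

$$\operatorname{avg}\sum_im_i\xi_i(1-a_i)\le\frac{40Bm}{tR}+tm\le\frac{\kappa m}{8M}.$$

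While the weights are safe, the terms $\sum_im_i(\mu_i-\xi_i)(1-a_i)$ are martingale differences bounded by $2Mm$. By Azuma's inequality, their average is at most $\kappa m/(8M)$, except with probability $\exp(-\Omega(R\kappa^6))\le\beta^5$. Hence

$$\operatorname{avg}\sum_i4M\,m_i\mu_i(1-a_i)\le\kappa m .$$

Now $\ell_i-q_i=4M\mu_i+\kappa-(q_i-M)_+$. Together with the second part of (7), this gives

$$\operatorname{avg}\operatorname{tr}[(K-Kxx^\top K)(W-W^\circ)]=\operatorname{avg}\sum_im_i(\ell_i-q_i)(1-a_i)\le3\kappa m .$$

Averaging the first part of (7) over the rounds proves (a).

**Part (b).** Write $x=\theta u+x'$, where $\theta=\langle e,z'\rangle$ is standard Gaussian and independent of $x'$. In a fixed round, let $b=u^\top Ku$. Then $b\le u^\top\Lambda^{-1}u\le M$, and

$$u^\top(K-Kxx^\top K)u\le\varphi:=b-\min\{(\theta b+u^\top Kx')^2,\ b^2\},\qquad|\varphi|\le M^2 .$$

Suppose first that the signs are generated from $x'$, so that $K$ is independent of $\theta$. We have $\mathbb P(|\theta+c'|\ge1)\ge0.3$ for every real $c'$. Therefore $\mathbb E\varphi\le\mathbb E[b-0.3b^2]\le1$.

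By (6) with $\Delta=\theta u$, the Kullback–Leibler divergence of the true experiment from this one is at most $R\,\mathbb E\theta^2/(3m_{\min})$. Pinsker's inequality shows that, in the true experiment,

$$\mathbb E\varphi\le1+2M^2\sqrt{R/m_{\min}}\le2 .$$

By part (a), replacing the output by $G=0$ adds at most $M^2\beta^4\le1$ to this bound. □

## C PROOF OF LEMMA 2

Put $t'=\kappa'/(36M'^2m)$ and $R'=\lceil40B/(\kappa't')\rceil$. Starting from $\Theta=I$, repeat $R'$ times

$$\Theta\leftarrow(1-t'\kappa')\Theta+t'\hat G,$$

where $\hat G$ is an average of oracle answers at $\Lambda=\Theta^{-1}$. We apply Hoeffding's inequality to each entry. With $\operatorname{poly}(m)$ answers per iteration and total failure probability at most $\beta^4$, every iteration with $\Lambda\succeq\Lambda^\circ/M'$ satisfies

$$\|\Lambda^{1/2}(\hat G-\mathbb EG(\Lambda))\Lambda^{1/2}\|_F\le\kappa'/M'.\tag{8}$$

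The new iterate is $\Theta^{1/2}(I+t'\Gamma)\Theta^{1/2}$ with $\Gamma=\Lambda^{1/2}\hat G\Lambda^{1/2}-\kappa'I$. Since $\|\Gamma\|_F\le6M'm$, we have $\|t'\Gamma\|\le1/2$. So the iterate stays positive definite.

The condition $\Lambda\succeq\Lambda^\circ/M'$ says that $u^\top\Theta u\le M'$ for all $u=(\Lambda^\circ)^{1/2}e$ with $\|e\|=1$. It holds initially. By (8), the next value of $u^\top\Theta u$ is at most $(1-t'\kappa')M'+4t'\le M'$. Hence the condition holds throughout.

The potential $\operatorname{tr}(\Theta\Lambda^\circ)-\ln\det(\Theta\Lambda^\circ)-m$ is non-negative and initially at most $40Bm$. Let $A_0=\Theta^{1/2}\Lambda^\circ\Theta^{1/2}$. One iteration increases the potential by at most

$$-t'\operatorname{tr}[\Gamma(I-A_0)]+t'^2\|\Gamma\|_F^2\ \le\ -t'\big(\operatorname{tr}[\mathbb EG(\Lambda)(\Lambda-\Lambda^\circ)]-3\kappa'm\big).$$

Here we used (8), $\|I-A_0\|_F\le M'\sqrt m$, $\operatorname{tr}(I-A_0)\le m$, and $t'\|\Gamma\|_F^2\le\kappa'm$. Summing over the iterations shows that some iterate $\Lambda$ satisfies the claimed trace bound.

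Let $\bar\Lambda$ be the inverse of the average of the $R'$ queried matrices $\Theta$. Then $\bar\Lambda\succeq\Lambda^\circ/M'$, and $\bar\Lambda\preceq R'\Lambda$ for every queried $\Lambda$. Both $M'$ and $R'$ are at most $1/\beta$. □

## D PROOF OF LEMMA 3

The added noise has covariance $\Xi\succeq\beta^{-9}UU^\top$. Given $(z,s)$, the laws $N(Uz+s,\Xi)$ and $N(s,\Xi)$ have total variation distance at most $\|\Xi^{-1/2}Uz\|\le\beta^{9/2}\|z\|$. So we can couple the run with an ideal run on $s$ plus independent noise, such that the two runs differ with probability at most $\beta^4$. Let $\hat C$ be the ideal output intersected with $C$. Then $(C,\hat C)$ is independent of $z$.

Given $\sigma$, Lemma 1 applies to the ideal run with $\Lambda^\circ=\beta^{-10}\Lambda$ and $v_i=\sigma_i^2+\tau$. Assume the event in part (a) of that lemma. A failed sensor always has $w_i\ge\beta^2/M>\beta^4$, so the ideal output equals $\hat C$. The trace term vanishes, so some round has $\|I-A\|_F^2\le4\kappa m$.

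Choose $J\subseteq C\setminus\hat C$ of size $\min\{|C\setminus\hat C|,k\}$. By redundancy, every vector $h_J$ extends linearly to some $h\in\mathcal H(C)$ through

$$h_{C\setminus J}=-U_{C\setminus J}(U_{C\setminus J}^\top U_{C\setminus J})^{-1}U_J^\top h_J,\qquad\|h_{C\setminus J}\|\le\|h_J\|/\beta .$$

Untrusted sensors have $w_i>\beta^4$ in every round. Hence these vectors satisfy

$$h^\top\Sigma h\ge\beta^4\|h_J\|^2\ge\beta^6\|h\|^2/2 .$$

They form a space of dimension $|J|$. On a subspace of dimension at least $|J|-\operatorname{exc}(\Lambda,C)$, we also have $h^\top\Lambda h\le\beta^{20}\|h\|^2$. There,

$$h^\top\Sigma^\circ h\le(\beta^{10}+\tau)\|h\|^2\le\tfrac12h^\top\Sigma h .$$

By (3), $|J|-\operatorname{exc}(\Lambda,C)\le16\kappa m$. □

## E PROOF OF LEMMA 4

Call a pair $(C,\hat C)$ *good* if it satisfies the three conditions. For a good pair, let $z(\hat C)$ be the unique minimizer of $\|y_{\hat C}-U_{\hat C}z\|$.

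Divide the sensors into $f\le6/\varepsilon+1$ folds. Each sensor with more than $\varepsilon m/6$ variables forms its own fold. The other sensors are packed greedily into folds with at most $\varepsilon m/3$ variables.

Draw independent copies $C^0$ and $C^f$ of $C$. Let $C^k$ agree with $C^f$ on the first $k$ folds and with $C^0$ on the others. Because the sensors fail independently, every $C^k$ has the law of $C$. Given these sets, draw the sets $\hat C^k$ independently from the conditional law of $\hat C$ given $C=C^k$. With probability at least $1-(f+1)\varepsilon^2/100\ge1-\varepsilon/10$, all $f+1$ pairs are good.

In that case, $\hat C^{k-1}\cap\hat C^k$ arises from $C^{k-1}$ or from $C^k$ by deleting at most $\varepsilon m$ variables. For a small fold, this follows by adding three terms of size $\varepsilon m/3$. For a single sensor, the two clean sets are nested, and we start from the smaller one. Redundancy now gives

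$$\|z(\hat C^k)-z(\hat C^{k-1})\|\le2\rho/\beta .$$

The first and the last pair are independent. Hence there is a fixed vector $z_0$ such that, with probability at least $1-\varepsilon/10$, the pair $(C,\hat C)$ is good and $\|z(\hat C)-z_0\|\le2f\rho/\beta$. Every sensor $i$ in $F$ belongs to at least one such set $\hat C$. Therefore $\|y_i-U_iz_0\|\le(2f+1)\rho/\beta$. Summing the squares proves the claim, since $\sqrt d\,(2f+1)\le1/\beta$. □

## F PROOF OF THEOREM 1

We may assume $\pi\le1/n$, because the claim is empty otherwise. With probability at least $1-n\pi$, all $n$ clean sets are $\varepsilon m$-redundant. All other exceptional events below have probability $O(\beta^4)$, and there are $O(mn)$ of them. Together they contribute at most $1/n$. In particular, we may assume that $\|z_j\|\le2\sqrt m$ for all data points $j$ and that every corrupted group has norm at least $\beta$. Put $\Lambda^\circ=UU^\top+\tau I$.

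**Step 1.** Given $\sigma$, the oracle's input has the form required in Lemma 1, with $v_i=\sigma_i^2+\tau$. Since $K\preceq\Lambda^{-1}$ and $K\Lambda K\preceq K$, its output satisfies $\|\Lambda^{1/2}G\Lambda^{1/2}\|_F\le\sqrt m+4Mm$. Together with Lemma 1(b), this verifies the hypotheses of Lemma 2. Thus $\Lambda_1\succeq\beta UU^\top$. Let $\Lambda\succeq\beta\Lambda_1$ be the other matrix from that lemma, and consider a new oracle call at $\Lambda$.

On $\mathcal H(C)$ we have $h^\top\Sigma^\circ h=2\tau\|h\|^2$. On a subspace of $\mathcal H(C)$ of dimension $\operatorname{exc}(\Lambda_1,C)$, we have $h^\top\Sigma h\ge h^\top\Lambda h\ge\beta^{21}\|h\|^2$. By (3) and Lemma 1(a), except with probability $\beta^4$,

$$\operatorname{exc}(\Lambda_1,C)\le4\operatorname{tr}[G(\Lambda-\Lambda^\circ)]+16\kappa m .$$

Both sides are always bounded by $\operatorname{poly}(m)$ in absolute value. Taking expectations yields $\mathbb E\operatorname{exc}(\Lambda_1,C)\le33\kappa m$.

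**Step 2.** Condition on $\Lambda_1$, and replace each output of $\mathrm{Detect}$ by the set $\hat C$ from Lemma 3. That lemma and Step 1 give $\mathbb E\min\{|C\setminus\hat C|,\lfloor\varepsilon m\rfloor\}\le50\kappa m$. Consequently,

$$\mathbb P(|C\setminus\hat C|>\varepsilon m/3)\le150\kappa/\varepsilon,\qquad\mathbb E|C\setminus\hat C|\le100\kappa m/\varepsilon.\tag{9}$$

By Hoeffding's inequality, each sensor in $F$ lies in $\hat C$ with probability at least $\varepsilon/4$, and each other sensor does so with probability at most $3\varepsilon/4$. Every sensor works with probability at least $\varepsilon$. So each sensor outside $F$ lies in $C\setminus\hat C$ with probability at least $\varepsilon/4$. By (9),

$$m-|F|\le400\kappa m/\varepsilon^2\le\varepsilon m/4 .$$

Because $\hat C\subseteq C$ is independent of $z$, the vector $\tilde x_{\hat C}$ has conditional law $N(0,\Lambda^\circ_{\hat C\hat C})$. Without truncation, the oracle's conditional mean is therefore $K-K\Lambda^\circ K$. For $u$ as in Lemma 1(b), we have $uu^\top\preceq\Lambda^\circ$ and thus

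$$u^\top(K-K\Lambda^\circ K)u\le u^\top Ku-(u^\top Ku)^2\le1/4 .$$

If $\Lambda\succeq\Lambda^\circ/M'$, then truncation has probability $e^{-\Omega(m)}$. By the Cauchy–Schwarz inequality, it changes $\mathbb E\,u^\top Gu$ and $\mathbb E\operatorname{tr}[G(\Lambda-\Lambda^\circ)]$ by at most $\operatorname{poly}(m)\,e^{-\Omega(m)}$. The Frobenius bound holds as in Step 1. So Lemma 2 applies with $\kappa'=\kappa/m$.

We obtain $\Lambda_2\succeq\beta UU^\top$ and, by (2), a matrix $\Lambda\succeq\beta\Lambda_2$ with

$$\mathbb E\,\big\|I-(\Lambda_{\hat C\hat C})^{-1/2}\Lambda^\circ_{\hat C\hat C}(\Lambda_{\hat C\hat C})^{-1/2}\big\|_F^2\le5\kappa .$$

With probability at least $1-20\kappa$, we thus have $\Lambda_{\hat C\hat C}\preceq2\Lambda^\circ_{\hat C\hat C}$. In that case, $h^\top\Lambda_2h\le2\tau/\beta\le\beta^{48}$ for all unit vectors $h\in\mathcal H(\hat C)$. Equivalently, every $y$ with $y^\top\Lambda_2^{-1}y\le1$ satisfies $\operatorname{dist}(y_{\hat C},\operatorname{col}U_{\hat C})\le\beta^{24}$.

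Since $\pi+150\kappa/\varepsilon+20\kappa\le\varepsilon^2/100$, Lemma 4 applies to every such $y$. Write $\Lambda_F=(\Lambda_2)_{FF}$ and $\|y\|_\Lambda^2=y^\top\Lambda_F^{-1}y$. The unit ball of this norm is the coordinate projection of the ellipsoid $\{y:y^\top\Lambda_2^{-1}y\le1\}$. Hence

$$\operatorname{dist}(y,\operatorname{col}U_F)\le\beta^{22}\|y\|_\Lambda\qquad\text{for all }y\in\mathbb R^F.\tag{10}$$

**Step 3.** The second half of the data is independent of $\Lambda_2$ and $F$. Lemmas 1 and 3 remain valid for the sensors in $F$, since their proofs use only the minimum sensor size and an upper bound on the dimension.

By (10), $\operatorname{exc}(\Lambda_F,C\cap F)=0$ for every $C$. If $C$ is $\varepsilon m$-redundant, then $C\cap F$ is $\lfloor\varepsilon m/2\rfloor$-redundant. By Lemma 3, the trusted set $\hat C\subseteq C\cap F$ misses at most $16\kappa m$ variables of $C\cap F$. Hence it misses at most $\varepsilon m$ variables of $C$, and the smallest singular value of $U_{\hat C}$ is at least $\beta$.

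Among all vectors that agree with $U_Fz$ on $\hat C$, the vector $\hat u$ has the least norm $\|\cdot\|_\Lambda$. So $y=\hat u-U_Fz$ vanishes on $\hat C$, and by Pythagoras,

$$\|y\|_\Lambda\le\|U_Fz\|_\Lambda\le\beta^{-1/2}\|z\|\le1/\beta .$$

By (10), $y=U_Fz''+e$ with $\|e\|\le\beta^{21}$. Restricting this equation to $\hat C$ gives $\|z''\|\le\beta^{20}$. Therefore, $\|\hat u-U_Fz\|\le2\beta^{20}$ for every point of the second half.

**Step 4.** This is regression with outliers that are independent of the design, as studied by Tsakonas et al. [2014]. Fix a variable $a$. Since $U_F$ has smallest singular value at least $\beta$, there is a vector $c^\star$ with $U_F^\top c^\star=U_a^\top$ and $\|c^\star\|\le1/\beta$. For feasible $c$, replacing $\hat u_j$ by $U_Fz_j$ changes each term of the objective by at most $\beta^{18}$. For the computed $c$, put $b=U_F^\top(c-c^\star)$. Near-optimality and convexity give

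$$3n\beta^{18}\ \ge\ \sum_j\big(|S^\star_{aj}-\langle b,z_j\rangle|-|S^\star_{aj}|\big)\ \ge\sum_{j:\,S^\star_{aj}=0}|\langle b,z_j\rangle|-\|b\|\,\Big\|\sum_j\operatorname{sgn}(S^\star_{aj})z_j\Big\|.$$

The vectors $z_j$ are independent of $S^\star$. Hence, except with probability $e^{-\Omega(m)}$, the last norm is at most $2\sqrt{mn}$, at least $\varepsilon n/4$ entries $S^\star_{aj}$ vanish, and the corresponding vectors satisfy $\sum z_jz_j^\top\succeq(\varepsilon n/16)I$. Since $\|z_j\|\le2\sqrt m$, the right-hand side is at least

$$\Big(\frac{\varepsilon n}{32\sqrt m}-2\sqrt{mn}\Big)\|b\|\ge3\beta n\|b\| .$$

Thus $\|b\|\le\beta^{17}$, and every entry of $L^\star$ is estimated within $\beta^{16}$.

After both halves are processed, the Frobenius error is at most $\beta^{15}$. Let $Z=(z_1,\dots,z_n)$. Except with probability $e^{-\Omega(n)}$, its smallest singular value is at least one. Then the $r$-th singular value of $L^\star=UZ$ is at least $\beta$. So thresholding at $\beta/2$ returns $r$ and $\operatorname{gsupp}(S^\star)$ exactly. Truncating the estimate to rank $r$ leaves an error of at most $2\beta^{15}$.

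**Transversality.** Let $\mathcal P$ set all corrupted groups to zero. Fix a unit vector $y\perp\operatorname{col}U$. With $\hat C=C$, $F=[m]$, and $\rho=\beta^3$, the conclusion of Lemma 4 is false. So its hypothesis is false, and

$$\mathbb P\big(\operatorname{dist}(y_C,\operatorname{col}U_C)>\beta^3\big)\ge\varepsilon^2/200 .$$

Now fix $E\in\mathbb R^{m\times r}$ with $U^\top E=0$ and $\|E\|_F=1$. We have $\|Ez\|\ge\beta$ with probability at least $1/2$, independently of $C$. Hence, except with probability $e^{-\varepsilon^2n/400}$, some data point satisfies

$$\operatorname{dist}((Ez_j)_{C_j},\operatorname{col}U_{C_j})>\beta^4 .$$

A $\beta^6$-net of these matrices $E$ has size $e^{O(Bm^2)}$. By a union bound and homogeneity,

$$\|\mathcal P(EZ+UY)\|_F\ge\tfrac12\beta^4\|E\|_F\qquad\text{for all }Y\text{ and all }E\text{ with }U^\top E=0 .$$

Every $D\in\mathcal T(L^\star)$ has the form $EZ+UY$. Since $\|Z\|\le1/\beta$, we get $\|EZ\|_F\le2\beta^{-5}\|\mathcal PD\|_F$. Redundancy gives

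$$\beta\|Y\|_F\le\|\mathcal P(UY)\|_F\le\|\mathcal PD\|_F+\|EZ\|_F .$$

Combining these bounds,

$$\|\mathcal PD\|_F\ge\beta^7\|D\|_F\qquad\text{for all }D\in\mathcal T(L^\star).\tag{11}$$

In particular, $\mathcal T(L^\star)\cap\mathcal Q(S^\star)=\{0\}$.

**Step 5.** We use the Gauss–Newton method on the manifold of rank-$r$ matrices [Absil et al., 2008]. Given $L$, choose $D\in\mathcal T(L)$ to minimize $\|\mathcal P(X-L-D)\|_F$, and truncate $L+D$ to rank $r$.

Suppose that $e=\|L-L^\star\|_F\le\beta^{10}$. Let $P_1$ and $P_2$ project onto the column and row spaces of $L$, and define $P_1^\star$ and $P_2^\star$ likewise for $L^\star$. From $(I-P_1)L^\star=(I-P_1)(L^\star-L)$ we get $\|P_1-P_1^\star\|\le e/\beta$, and the same holds for $P_2$. So the projections onto $\mathcal T(L)$ and $\mathcal T(L^\star)$ differ by at most $2e/\beta$. Hence (11) holds on $\mathcal T(L)$ with constant $\beta^7/2$.

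The component of $L^\star-L$ orthogonal to $\mathcal T(L)$ is

$$(I-P_1)P_1^\star\,(L^\star-L)(I-P_2),$$

which has Frobenius norm at most $e^2/\beta$. Since $\mathcal PX=\mathcal PL^\star$, the least-squares solution satisfies

$$\|L+D-L^\star\|_F\le(1+2\beta^{-7})\,e^2/\beta .$$

Truncation at most doubles this error. The new error is therefore at most $\beta^{-9}e^2\le\beta e$, and $O(1+\log(1/\zeta))$ iterations reach accuracy $\zeta$.

Steps 1 and 2 use $\operatorname{poly}(m)\le n/2$ data points. Step 4 solves $m$ bounded convex problems to accuracy $2^{-O(B)}$, which the ellipsoid method does in polynomial time. All remaining work consists of polynomially many matrix operations. □
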